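# A Short Proof of Optimal Clustering in Stable Instances with Exact and Noisy Ordinal Queries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bianchi and Penna showed that the optimal *k*-medoids clustering of a stable instance of small radius can be recovered from few same-cluster queries, few exact comparisons of distances, and many comparisons with persistent random errors. We give a short, self-contained proof of a stronger statement: the same-cluster queries can be dropped without increasing either of the other two costs. The algorithm consists of calls to a single procedure, which selects the shortest edges of a given set. The only outside results we use are Hoeffding's inequality and linear-time selection with error-free comparisons.

**Keywords:** clustering; stable instances; ordinal queries; persistent errors; selection; medoids

## 1. Introduction

A clustering instance is *stable* if moderate changes to its distances leave the optimal solution unchanged. Bianchi and Penna [1] studied such instances when the distances are hidden and can only be *compared*. Their algorithms draw on three resources:

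- *Low-cost* comparisons, which are occasionally wrong and stay wrong when repeated;
- *High-cost* comparisons, which are always right;
- *Same-cluster queries*, which reveal whether the optimum puts two points together.

Their main trade-off between these resources is [1, Theorem 5]. Its proof depends on approximate sorting with persistent errors [2], a substantial result in itself. This suggests the following question:

*Can the same guarantee be proved directly, without sorting?*

### 1.1. Our Contribution

#### 1.1.1. Algorithms and Bounds

We answer this question with Theorem 1, which has the same hypotheses and success probability as [1, Theorem 5]. Table 1 compares the bounds. A short supplement (Theorem 2) gives the extension to unknown cluster sizes [1, Theorem 6].

**Table 1.** Costs for $n$ points and $k$ optimal clusters, each of size at least $p_1n$. Both algorithms succeed with probability at least $1-3/n$.

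| | Same-Cluster | High-Cost | Low-Cost |
|---|---|---|---|
| [1, Theorem 5] | $O\big(\frac{k\log k}{p_1}\big)$ | $O\big(\frac{\log^2 n}{p_1}\big)$ | $O\big((\frac{\log k}{p_1}+n)k\log n\big)$ |
| Theorem 1 | $0$ | $O\big(\frac{\log^2 n}{p_1}\big)$ | $O(nk\log n)$ |

The proof rests on three facts:

- Every edge inside a cluster is shorter than every edge between clusters. One perturbation shows this (Lemma 1).
- The $t$ shortest of $N$ edges can be found with $O(\log n)$ high-cost and $O(N\log n)$ low-cost comparisons, by repeatedly halving a window of undecided edges (Lemma 2).
- One pass over a random sample yields one point from each cluster (Lemma 3). The $n-k$ shortest edges leaving this set of points then form the optimal clustering.

#### 1.1.2. Techniques and Relation to Prior Work

The proof in [1], which is the only one we know, imports four results: center proximity of stable instances, coupon collector bounds, a concentration bound for the double Dixie cup problem, and approximate sorting [2]. It then adds a majority-voting stage. The sorting theorem in turn combines a noisy binary search, an analysis of batch insertions, and a re-sorting routine (see [3] for the full version). Our proof of Theorem 1 uses none of these ingredients.

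Several of our ideas have earlier sources. Lemma 1 is essentially [1, Lemma 9], with a different proof. Flattening short distances by a perturbation is a device from the study of stable $k$-center instances [4,5]. A statement like Lemma 2 can be deduced from approximate sorting (compare [1, Lemma 4]), so our contribution there is the direct proof. It combines the halving windows of Window Sort [6] with the use of sampling for selection, which goes back to Floyd and Rivest [7]. The pass over the sample is a variant of the sequential nearest-neighbor clustering analyzed by Ackerman and Dasgupta [8]. We store one edge per point, so that an update examines $O(k)$ edges instead of all pairs.

Other work on clustering with noisy comparisons, such as [9,10], seeks approximate solutions and does not give the exact recovery considered here.

## 2. Model and Preliminary Definitions

We use the model of [1]. Let $(X,d)$ be a metric space with $n$ points. An *edge* is a pair $e=\{x,y\}$ of distinct points, and its length is $d(e)=d(x,y)$. A *$k$-clustering* is a partition of $X$ into nonempty sets $C_1,\dots,C_k$, and its cost is

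$$\sum_{i=1}^k\ \min_{c\in C_i}\ \sum_{x\in C_i} d(x,c).$$

A point attaining the $i$-th minimum is a *medoid* of $C_i$. We assume $k<n$, since no query is needed for $k=n$.

### 2.1. Stable Instances

**Definition 1** ($\gamma$-perturbation stability)**.** *A $\gamma$-perturbation of $d$ is a metric $d'$ with $d/\gamma\le d'\le d$. An instance is $\gamma$-perturbation-stable if the same $k$-clustering $C^*$ is the unique optimum under all $\gamma$-perturbations.*

**Definition 2** ($\gamma$-radius optimal clusters)**.** *Let $\delta$ be the minimum length of an edge, and let $r$ be the maximum distance from a point to the medoid of its cluster in $C^*$. The instance has $\gamma$-radius optimal clusters if $2r\le(\gamma-1)\delta$.*

From now on, "cluster" means a cluster of $C^*$. An edge is *internal* if its endpoints lie in one cluster, and *external* otherwise.

### 2.2. Comparisons and Errors

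For sets of edges $E_1,E_2$, the high-cost oracle $O_H(E_1,E_2)$ tells whether the total length of $E_1$ exceeds that of $E_2$. The low-cost oracle $O_L$ answers the same question, but errs with probability at most $p$, independently for different pairs of sets. Errors are persistent, so we regard all answers as drawn before the algorithm starts. As in [1], $p<1/16$ is a constant (see Section 5.2 for larger $p$).

We only compare single edges. To handle ties, number the edges, order them by length and then by number, and call this total order $\preceq$. If $e$ has a smaller number than $f$, we always compare the two by the query $(\{e\},\{f\})$, whose correct answer determines their order. The word "shortest" refers to $\preceq$.

### 2.3. Performance Evaluation

The notation $O\langle h,l\rangle$ stands for $O(h)$ high-cost and $O(l)$ low-cost comparisons. Probabilities are over the errors and the algorithm's own random choices.

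### 2.4. Two Standard Tools

1. *Hoeffding's inequality* [11]. Let $Z$ be a sum of at most $M$ independent $\{0,1\}$-valued variables, and let $\varepsilon>0$. Each of the events $Z\ge \mathbb EZ+\varepsilon M$ and $Z\le \mathbb EZ-\varepsilon M$ has probability at most $\exp(-2\varepsilon^2M)$.
2. *Error-free selection* [12]. The $t$ smallest of $M$ totally ordered elements can be found with $O(M)$ exact comparisons.

## 3. Separating and Selecting Edges

### 3.1. Internal Edges Come First

**Lemma 1** (separation)**.** *In a $\gamma$-perturbation-stable instance with $\gamma$-radius optimal clusters, an edge is internal if and only if its length is at most $\gamma\delta$.*

**Proof.** An internal edge has length at most $2r\le\gamma\delta$. For the converse, define

$$d'(x,y)=\max\{\delta,\ d(x,y)/\gamma\}\quad\text{for }x\ne y,\qquad d'(x,x)=0 .$$

This is a maximum of two metrics, hence a metric, and $d/\gamma\le d'\le d$. Under $d'$, every $k$-clustering costs at least $(n-k)\delta$.

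Suppose that $\{x,y\}$ is external and $d(x,y)\le\gamma\delta$. Move $x$ to the cluster of $y$. If this empties the cluster of $x$, also take a point $z\neq y$ from a cluster that originally had at least two points (one exists as $k<n$), and make $z$ a singleton. The result is a $k$-clustering different from $C^*$.

Use $y$ as the center of its part, and any point as the center of each other part. Each of the other $n-k$ points is joined to its center by an internal edge or by $\{x,y\}$, and all these edges have $d'$-length $\delta$. Thus the new clustering is optimal under $d'$, contradicting stability. □

### 3.2. Selecting the Shortest Edges

Fix the parameters

$$\varepsilon=\tfrac12\left(\tfrac1{16}-p\right),\qquad L=\lceil 3\varepsilon^{-2}\ln n\rceil ,$$

so that $p+2\varepsilon=1/16$ and $\exp(-2\varepsilon^2L)\le n^{-6}$. The following procedure looks for the $t$ shortest edges of a set $F$. It maintains a set $A$ of *accepted* edges and a set $U$ of *undecided* edges.

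> **Select$(F,t)$:**
>
> 1. Let $A=\emptyset$ and $U=F$, and let $s$ be the least power of two with $s\ge|F|$.
> 2. While $s\ge L$:
>    - For each $e\in U$, draw $L$ independent uniform edges $f\in U$ and compare them with $e$ at low cost. Let $\varphi(e)$ be the fraction reported to satisfy $f\preceq e$, where $f=e$ counts without a query. Put $\mathrm{est}(e)=|A|+|U|\varphi(e)$.
>    - Then move the edges with $\mathrm{est}(e)\le t-3s/4$ from $U$ to $A$, delete from $U$ those with $\mathrm{est}(e)\ge t+3s/4$, and halve $s$.
> 3. Find the $t-|A|$ shortest edges of $U$ at high cost, and return them together with $A$.

**Lemma 2** (selection)**.** *For any fixed set $F$ of $N$ edges and any $1\le t\le N$, Select$(F,t)$ returns the $t$ shortest edges of $F$ with probability at least $1-n^{-2}$, at cost $O\langle\log n,\ N\log n\rangle$.*

**Proof.** Rank the edges of $F$ from $1$ to $N$ according to $\preceq$, and consider the windows

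$$W_s=\{e\in F:\ |\mathrm{rank}(e)-t|<s\}.$$

These sets do not depend on the errors, and $|W_{2s}|\le4s$. We require two properties for every value $s\ge L$ used in the loop:

- **(a)** Each $e\in F$ has a wrong answer against at most $4s(p+\varepsilon)$ edges of $W_{2s}$.
- **(b)** Each computed $\varphi(e)$ is within $\varepsilon$ of the fraction of *all* $f\in U$ for which $f\preceq e$ would be reported.

Fix $e$ and $s$. By Hoeffding's inequality, (a) fails with probability at most $n^{-6}$. Conditioned on all errors and all earlier rounds, (b) fails with probability at most $2n^{-6}$. There are at most $N^2\le n^4/4$ pairs $(e,s)$, so both properties hold throughout with probability at least $1-n^{-2}$. Assume that they do.

We show that the loop maintains the invariant

$$W_s\subseteq U\subseteq W_{2s},\qquad A=\{e\in F\setminus U:\ \mathrm{rank}(e)<t\}. \tag{1}$$

It holds initially because $W_s=F$. Suppose that it holds at the start of a round, and for $e\in U$ let

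$$\mathrm{pos}(e)=|A|+|\{f\in U: f\preceq e\}| .$$

Since $U\subseteq W_{2s}$, properties (a) and (b) give

$$|\mathrm{est}(e)-\mathrm{pos}(e)|\le 4s(p+\varepsilon)+4s\varepsilon=s/4. \tag{2}$$

By (1), all edges of $A$ have rank at most $t-s$, and $A\cup U$ contains every edge of rank below $t+s$. Together with (2), this determines what happens to each $e\in U$:

- If $\mathrm{rank}(e)\le t-s$, then $\mathrm{pos}(e)\le t-s$, so $e$ is accepted.
- If $\mathrm{rank}(e)\ge t+s$, then $\mathrm{pos}(e)\ge t+s$, so $e$ is deleted.
- If $e\in W_s$, then $\mathrm{pos}(e)=\mathrm{rank}(e)$. So $e$ is accepted only if $\mathrm{rank}(e)\le t-s/2$, and deleted only if $\mathrm{rank}(e)\ge t+s/2$.

This proves (1) with $s/2$ in place of $s$.

At the end, (1) shows that the set of the $t$ shortest edges contains $A$ and is contained in $A\cup U$, so the output is correct. Since $|U|<4L$ at that time, the last step makes $O(L)$ high-cost comparisons. A round makes at most $4sL$ low-cost comparisons, for a total of at most $16NL$. To make these bounds hold in every run, we stop with failure if a run would exceed them or reaches an impossible instruction. Neither happens under (a) and (b). □

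## 4. Clustering in Stable Instances

**Theorem 1.** *Let $\gamma\ge2$, let $n_1$ be a positive integer, and put $p_1=n_1/n$. There is an algorithm that, on every $\gamma$-perturbation-stable instance with $\gamma$-radius optimal clusters, all of size at least $n_1$, returns the optimal $k$-clustering with probability at least $1-3/n$. It makes no same-cluster query, and its cost in every run is*

$$O\left\langle \frac{(\log n)^2}{p_1},\ nk\log n\right\rangle .$$

### 4.1. The Algorithm

Every search for one or more shortest edges below is a call to Select.

> **Selection Clustering:**
>
> 1. Draw $m=\lceil 2\ln n/p_1\rceil$ independent uniform points of $X$. Let $x_1,\dots,x_q$ be the distinct points obtained.
> 2. Start with $R=\{x_1\}$. For $i=2,\dots,q$:
>    - Store the shortest edge from $x_i$ to $R$ as the *link* of $x_i$, and add $x_i$ to $R$. A link is never updated.
>    - If $|R|=k+1$, remove the point of $R\setminus\{x_1\}$ with the shortest link.
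> 3. Find the $n-k$ shortest edges between $R$ and $X\setminus R$. Output the connected components of the graph that they form on $X$.

#### Analysis of the Three Steps

**Lemma 3** (correctness)**.** *If the sample meets every cluster and all calls to Select are correct, then the algorithm outputs $C^*$.*

**Proof.** Call the first point of each cluster in the list $x_1,\dots,x_q$ its *leader*. We claim that no leader is ever removed from $R$.

Suppose that none has been removed so far. The link of a leader other than $x_1$ is external, because it goes to an earlier point. The link of a non-leader is internal by Lemma 1, because its leader was in $R$ when the link was chosen. When $|R|=k+1$, the set $R\setminus\{x_1\}$ contains a non-leader. By Lemma 1 again, the shortest link is then internal, so the removed point is a non-leader. This proves the claim.

After Step 2, the set $R$ contains all $k$ leaders and has at most $k$ elements, so it has exactly one point in each cluster. Hence each of the other $n-k$ points has exactly one internal edge to $R$. By Lemma 1, these are the edges found in Step 3, and their components are the clusters. □

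#### Putting Things Together (Proof of Theorem 1)

The sample misses some cluster with probability at most $k(1-p_1)^m\le k/n^2\le1/n$.

Now fix a sample that meets every cluster, and consider the *ideal run*, in which every call is answered correctly. It makes fewer than $2q\le2n$ calls, and their inputs do not depend on the errors. By Lemma 2 and the union bound, Select succeeds on all these inputs with probability at least $1-2/n$. No independence between calls is needed. In that event the actual run coincides with the ideal one, by induction on the calls, and Lemma 3 applies. The total failure probability is at most $3/n$.

In every run, Step 2 makes fewer than $2q$ calls on at most $k$ edges each, and Step 3 makes one call on at most $nk$ edges. Since $q\le\min\{m,n\}$, the total cost is $O\langle m\log n,\ nk\log n\rangle$, as claimed. □

### 4.2. Extension to Unknown Cluster Sizes

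The parameter $n_1$ serves only to find $R$. If it is unknown, we can find $R$ with same-cluster queries, exactly as in [1]. The majority vote of [1] then removes the remaining high-cost comparisons, unless some cluster is very small.

Here $n_1=p_1n$ denotes the size of the smallest cluster, and $\mathcal C$ is the expected number of uniform draws needed to meet every cluster.

**Theorem 2.** *For $\gamma$-perturbation-stable instances with $\gamma$-radius optimal clusters, there is an algorithm that is not given $n_1$ and has the following guarantees:*

1. *It makes at most $(k-1)\mathcal C=O(k\log k/p_1)$ same-cluster queries in expectation.*
2. *Its additional cost is $O\langle\log n,\ nk\log n\rangle$.*
3. *With probability at least $1-1/n$, it returns $C^*$ and, if $n_1>5L$, makes no high-cost comparison.*

**Proof.** Draw uniform points, test each against the points kept so far, and keep it if its cluster is new. Stop when the set $R$ of kept points has size $k$. Each draw costs at most $k-1$ queries. More than $j$ draws are needed with probability at most $\min\{1,k\exp(-p_1j)\}$, so $\mathcal C=O((1+\log k)/p_1)$.

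Run the call to Select in Step 3 until its loop ends. With probability at least $1-n^{-2}$, invariant (1) holds. The edges of $A$ are then internal, and they attach all but at most $4L$ points of $X\setminus R$ to $R$. If some point of $R$ has fewer than $L$ attached points, then $n_1\le5L$, and we finish the call as usual.

Otherwise, choose attached points $b_{i,1},\dots,b_{i,L}\notin R$ in each cluster $i$. For an unattached point $x\notin R$, decide between clusters $i$ and $j$ by a majority of the $L$ low-cost comparisons of $\{x,b_{i,h}\}$ with $\{x,b_{j,h}\}$. Scan the clusters, keep the winner each time, and assign $x$ to the final winner. This takes at most $nkL$ comparisons in total.

These edges avoid $R$, so their errors are independent of everything seen earlier. By Lemma 1 and Hoeffding's inequality, the cluster of $x$ fails to beat a given rival with probability at most $n^{-6}$. The overall failure probability is at most $n^{-2}+nk\cdot n^{-6}\le1/n$. □

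**Remark 1.** *The expected number of high-cost comparisons in Theorem 2 is $O(1/p_1)$. Indeed, if $n_1\le5L$ then $\log n=O(n/L)=O(1/p_1)$, and otherwise the expectation is $O((\log n)/n)$. This implies [1, Theorem 6], where the corresponding bound, also proved in expectation, is $O(k(\sqrt{\log n}+\log k)/p_1)$.*

## 5. Conclusions, Extensions, and Open Questions

On stable instances of small radius, exact clustering reduces to selecting shortest edges. Selection under persistent errors, in turn, needs only one window around the target rank.

### 5.1. Query Model

Selection Clustering asks only questions of the form "$d(x,y)>d(z,w)$?". The algorithm behind [1, Theorem 5] compares edges with a common endpoint and additionally uses same-cluster queries. Our edges need not share an endpoint, which the model of [1] permits. We need no sums or scalar multiples of distances.

### 5.2. Error Model

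Our proofs never simulate repetitions of a noisy comparison, in keeping with [1, Observation 1]. If the simulation described there is allowed, both theorems extend to every constant $p<1/2$.

To compare $e$ with $f$, take the majority of $O_L(\{e,g\},\{f,g\})$ over $b$ fixed edges $g\notin\{e,f\}$. By Hoeffding's inequality, a constant $b=O((1/2-p)^{-2})$ brings the error probability below $1/32$. Different pairs $\{e,f\}$ use different queries, so the new errors are again independent and persistent. An instance with too few edges for this has constant size and can be solved at high cost.

### 5.3. Open Questions

We do not know whether the factor $1/p_1$ in Theorem 1 can be replaced by $k$, or whether the theorem holds for all $p<1/2$ using only comparisons of single edges.
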